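# The Price of Local Backups in Zero-Sum Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an oracle that solves stage games globally, value iteration reduces the Bellman residual of a zero-sum stochastic Stackelberg game with discount factor $\gamma$ to $\delta$ in about $k=\log(1/\delta)/\log(1/\gamma)$ sweeps. In non-convex games, gradient methods stand in for this oracle. We determine the cost of that substitution in smooth turn-based games with $n$ states and action spaces of dimension at most $2n$, where a KKT point of any single stage game is easy to find. The task is to attain Bellman residual $\delta$ and KKT residual $\delta^4$ at every state. For $\gamma\ge1/2$, $\delta=n^{-\omega(1)}$ and $k=n^{o(1)}$, its randomized query complexity is $n^{(1+o(1))k}$: the iteration count of value iteration becomes the exponent. At $\delta=1/n$, the complexity is $n^{\Theta(\log n)}$ for $\gamma=1/2$, and at least $2^{n^{\Omega(1)}}$ for $\gamma=1-1/n$. Polynomially many queries suffice if the outer player's stage problems are convex. However, the lower bounds return, up to constant factors in the tolerances, once that player can impose affine constraints on the inner player.

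---

In a **zero-sum stochastic Stackelberg game**, an outer player chooses an action at each state, an inner player responds subject to constraints that depend on that action, and the state changes at random. Goktas, Zhao, and Greenwald [1] introduced this model along with its solution concept, **recursive Stackelberg equilibrium (recSE)**. Extending Shapley's argument [2], they show that value iteration converges geometrically even when payoffs are not convex-concave [1, Theorem 2.6]. They also derive first-order (KKT) conditions for a recSE [1, Theorem 3.1].

Their convergence theorem requires a global solution of a min-max problem in every Bellman backup. As this is intractable in general, their experiments use a gradient method instead, and they note that their guarantee then no longer applies. One cannot expect such **local backups** to find a global equilibrium. One might still expect a local version of the theorem: if a KKT point of each stage game is easy to find, then it should be easy to find values and actions that satisfy the Bellman and KKT conditions at all states together.

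We show that no such theorem holds, for value iteration or for any other algorithm that accesses the game through function values and derivatives. We work with turn-based games, in which each stage game is an ordinary smooth optimization problem. Let $n$ be the number of states, $\delta$ the Bellman residual, $\varepsilon$ the KKT residual, and
$$k=\frac{\log(1/\delta)}{\log(1/\gamma)}.$$
With a global oracle, $n(\lceil k\rceil+1)$ backups suffice. Without one, the optimal number of queries is $n^{(1+o(1))k}$, provided that $\gamma\ge1/2$, $\delta=n^{-\omega(1)}$, $k=n^{o(1)}$ and $\delta^{O(1)}\le\varepsilon\le\delta^4$ (Theorem 3.6). The lower bound remains superpolynomial at inverse-polynomial accuracy (Corollary 3.7).

We then turn to convex-non-concave games, which [1] proposes for further study. In turn-based games, convexity for the outer player restores a polynomial bound (Proposition 4.1). With affine coupling constraints it does not, even under Slater's condition (Theorem 4.2).

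**Related Work.** Goktas and Greenwald [3] and Goktas, Prakash, and Greenwald [4] give first-order methods for convex-concave Stackelberg games, in the one-shot and stochastic settings respectively. Turn-based games with finitely many actions and a fixed discount factor can be solved in strongly polynomial time [5]. One-sided convexity is known to make stationary points tractable in one-shot games [6], and Proposition 4.1 is a simple dynamic counterpart.

The closest lower bounds concern stationary points of one-shot non-convex-non-concave games. Daskalakis, Skoulakis, and Zampetakis [7] prove hardness under joint constraints, and Bernasconi and Castiglioni [8] under product constraints. Bernasconi, Castiglioni, Celli, and Hollender [9] prove an exponential query lower bound on the cube. Viewed as stochastic games, these instances have one state, and all of the difficulty lies in one backup. In our games, every backup is locally easy. To our knowledge, no superpolynomial lower bound was known in this case.

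Our algorithm applies the double oracle method [10] state by state, with local responses. Zhang and Sandholm [11] prove exponential lower bounds for the policy-level version of that method, whereas ours apply to all algorithms. Our construction borrows three ideas: encoding a counter in a game [12], hiding a chain of secrets that must be discovered in order [13, 14], and building nearly disjoint sets from polynomials [15].

## 1 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$, and $\operatorname{clip}(x)=\min\{x_+,1\}$. Norms without a subscript, and Lipschitz constants, refer to the sup norm unless stated otherwise. Throughout, $\gamma\in[1/2,1)$ and $\delta,\varepsilon\in(0,1)$.

A game has $n$ states. At state $s$, the outer player chooses $x$ in a polytope $\mathcal X_s$. The inner player then chooses $y$ in a polytope $\mathcal Y_s$, subject to $g_s(x,y)\ge0$. The outer player pays $r_s(x,y)$, and the next state is drawn from $p_s(\cdot\mid x,y)$. For $v\in\mathbb R^n$, the **action-value function** and the **Bellman operator** are
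$$q_s(x,y;v)=r_s(x,y)+\gamma\sum_{s'}p_s(s'\mid x,y)v_{s'},\qquad (Cv)_s=\min_x\max_{y:\,g_s(x,y)\ge0}q_s(x,y;v).$$
A recSE solves these stage games at the fixed point of $C$.

A point $a$ of a polytope $\mathcal A$ is **$\varepsilon$-KKT** for maximizing $f$ if
$$\langle\nabla f(a),a'-a\rangle\le\varepsilon\|a'-a\|_2\quad\text{for all }a'\in\mathcal A.$$
For minimization, replace $f$ by $-f$.

**Definition 1.1 (First-order recSE).** A **$(\delta,\varepsilon)$-solution** consists of a vector $v$, feasible actions $(x_s,y_s)$, and multipliers $\lambda_s\ge0$ with $\langle\lambda_s,g_s(x_s,y_s)\rangle=0$, such that at every state:

1. $|v_s-q_s(x_s,y_s;v)|\le\delta$;
2. $x_s$ is $\varepsilon$-KKT for minimizing, and $y_s$ is $\varepsilon$-KKT for maximizing, the Lagrangian $q_s(\cdot,\cdot\,;v)+\langle\lambda_s,g_s\rangle$, with the other action held fixed.

These are the KKT conditions used in [1], relaxed and evaluated at the returned vector $v$. They describe what value iteration with local backups has achieved once a sweep changes the values by at most $\delta$.

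Except in Theorem 4.2, we make the following assumption.

**Assumption 1.2 (Smooth turn-based games).**

1. There are no coupling constraints, and at each state $s$ only one player has a choice. That player picks $a$ from a polytope $\mathcal A_s\subseteq[-1,1]^{d_s}$, where $d_s\le2n$.
2. The functions $r_s$ and $p_s(s'\mid\cdot)$ are twice continuously differentiable. On $\mathcal A_s$, we have $|r_s|\le1$, and all their first and second partial derivatives are at most $10$ in absolute value.

Let $\sigma_s=1$ if the inner player chooses at $s$, and $\sigma_s=-1$ otherwise. A $(\delta,\varepsilon)$-solution is then a pair $(v,a)$ in which each $a_s$ is $\varepsilon$-KKT for maximizing $\sigma_sq_s(\cdot\,;v)$, and $|v_s-q_s(a_s;v)|\le\delta$. Every recSE, together with its value function, is one. Since $\|C^{i+1}0-C^i0\|\le\gamma^i$, value iteration with a global oracle finds one in $\lceil k\rceil+1$ sweeps.

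An algorithm knows $\gamma$, the action sets, and the signs $\sigma_s$. A **query** $(s,a)$ returns $r_s(a)$, $p_s(\cdot\mid a)$, and their first two derivatives. Let $Q(n,\gamma,\delta,\varepsilon)$ be the least number of queries with which a randomized algorithm finds a $(\delta,\varepsilon)$-solution of every such game with probability at least $1/2$. Adding unreachable absorbing states shows that $Q$ is nondecreasing in $n$.

**Mathematical Preliminaries.** We use the standard guarantee for projected gradient ascent. All omitted proofs appear in the appendix.

**Lemma 1.3 (Local backups).** Let $\|v\|\le1/(1-\gamma)$. From any $a\in\mathcal A_s$, using $O(n^2(1-\gamma)^{-2}\varepsilon^{-2})$ queries, one can find an $\varepsilon$-KKT point for maximizing $\sigma_sq_s(\cdot\,;v)$ whose objective value is at least that of $a$.

## 2 Computing First-Order Recursive Stackelberg Equilibria

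Local backups need not define a contraction, because a later backup can discover an action that an earlier one missed. We therefore remember every action found. Start with a **menu** $M_s$ containing one queried action at each state, and repeat the following round.

1. Compute the fixed point $v$ of the Bellman operator of the finite game with action sets $M_s$. This takes no queries.
2. At each state, run a local backup from the best menu action for $v$, obtaining $a_s$.
3. If $|v_s-q_s(a_s;v)|\le\delta$ for all $s$, return $(v,a)$. Otherwise, add each $a_s$ to $M_s$.

The fixed points can oscillate, since both players gain actions. The operators, however, change monotonically in each coordinate. Put
$$K=\left\lceil\frac{\log\big(6/((1-\gamma)\delta)\big)}{\log(1/\gamma)}\right\rceil .$$

**Lemma 2.1.** Let $C_1,\dots,C_T$ be $\gamma$-contractions of $\mathbb R^n$ with $\|C_i0\|\le1$ and fixed points $v^i$. Suppose that $\sigma_s(C_iv)_s$ is nondecreasing in $i$ for all $s$ and $v$, and that $\|C_{i+1}v^i-v^i\|>\delta$ for all $i<T$. Then $T\le(5nK)^K$.

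*Proof.* Call an interval of indices *$\Delta$-anchored* if some $\bar v$ satisfies $\|C_i\bar v-\bar v\|\le\Delta$ for every $i$ in it. The interval $[T]$ is $1$-anchored, with $\bar v=0$.

Scan a $\Delta$-anchored interval from left to right. Start a new piece whenever $C_i\bar v$ is more than $\gamma\Delta/K$ away from its value at the start of the current piece. The quantity $\sum_s\sigma_s(C_i\bar v)_s$ increases by more than $\gamma\Delta/K$ between consecutive starts, and by at most $2n\Delta$ overall. So there are at most $1+2nK/\gamma\le5nK$ pieces.

If a piece starts at $i_0$, put $\bar v'=C_{i_0}\bar v$. For $i$ in that piece,
$$\|C_i\bar v'-\bar v'\|\le\|C_i\bar v'-C_i\bar v\|+\|C_i\bar v-\bar v'\|\le\gamma(1+1/K)\Delta .$$
After $K$ levels of subdivision, we have at most $(5nK)^K$ intervals. Each is $\Delta$-anchored with $\Delta=e\gamma^K<(1-\gamma)\delta/2$.

Suppose $i$ and $i+1$ lie in one such interval, with anchor $\bar v$. Then $\|v^i-\bar v\|\le\Delta/(1-\gamma)$, so
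$$\|C_{i+1}v^i-v^i\|\le(1+\gamma)\|v^i-\bar v\|+\Delta\le\frac{2\Delta}{1-\gamma}<\delta ,$$
a contradiction. Hence every interval is a singleton. ∎

**Theorem 2.2.** Under Assumption 1.2, the algorithm returns a $(\delta,\varepsilon)$-solution within $(5nK)^K$ rounds. Consequently,
$$Q(n,\gamma,\delta,\varepsilon)=O\!\left((5nK)^K\,\frac{n^3}{(1-\gamma)^2\varepsilon^2}\right).$$

*Proof.* Let $C_i$ be the operator of round $i$. Menus only grow, so $\sigma_s(C_iv)_s$ is nondecreasing in $i$. A local backup starts from an action of value $v^i_s$, so $\sigma_s(q_s(a_s;v^i)-v^i_s)\ge0$. If round $i$ is not the last, this quantity exceeds $\delta$ at some state, and then so does $\sigma_s(C_{i+1}v^i-v^i)_s$. Now apply Lemmas 2.1 and 1.3. ∎

## 3 A Matching Lower Bound

**Theorem 3.1.** Let $H,D\ge1$ and $R\ge2$ be integers. If
$$n\ge10^6D^4H^5R^{D+4},\qquad \delta\le\gamma^Hn^{-4D-1},\qquad \varepsilon\le\delta^4,$$
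then $Q(n,\gamma,\delta,\varepsilon)\ge R^{DH}$.

The hard game is a counter with $H$ digits in base $m=R^D$. Each digit is a layer of states, called gates, and the players own alternate layers. A gate switches on by collecting a reward and moving to a block of the opponent's gates. This pays only while that block is mostly off. Switching a block on therefore resets the next layer. Rewards shrink by a factor of about $\gamma$ per layer, which leaves room for about $k$ layers.

Switching on requires a secret key, and it writes a secret tag into the low-order digits of the gate's value. Each gate also senses the values of all gates through small transition probabilities. When these values display the tags of time $t$, a weak gradient leads to the keys of time $t+1$. So no solution exists before the counter runs out.

An algorithm may also reset the counter and replay the keys it has learned out of order. To handle this, we give each gate several key registers, and we stamp the tags at several time scales.

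### The construction

**Parameters.** Put
$$m=R^D,\quad N=m^H,\quad L=4DHR,\quad \rho=\frac1{24H},\quad \eta=\frac{\delta}{4n},\quad \zeta=\frac{\delta^3}{64n^2},$$
$$\gamma'=(1-\rho)\gamma,\qquad \theta_h=\rho\big((1-7\rho)\gamma'\big)^h\quad(0\le h\le H).$$
Choose a prime $b$ between $2DRL/\rho$ and $4DRL/\rho=384D^2H^2R^2$. Since $\theta_H\ge\frac23\rho\gamma^H$, the hypotheses give
$$Hmb^2<n,\quad (2L+1)m\le n,\quad 100Dm\le n,\quad 2^L\ge8N^2,\quad \varepsilon<\zeta,\quad 100\delta\le\delta n^{4D}\le\rho\theta_H. \tag{1}$$

**States and blocks.** Consider the tree whose nodes at depth $h\le H$ are the strings in $[m]^h$, ordered lexicographically. Number its leaves $1,\dots,N$, and let $\alpha(u)+1,\dots,\beta(u)$ be the leaves below a node $u$. Let $j(u)$ be the last symbol of $u$, with $j(u)=1$ for the root.

For $h\in[H]$, **layer** $h$ consists of the **gates** $\{h\}\times[m]\times\mathbb F_b^2$, all with $\sigma_s=(-1)^h$. Let $G$ be the set of gates. The other $n-|G|$ states are absorbing and have zero reward. One of them, $o$, is called the sink.

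Assign distinct polynomials $f_u$ over $\mathbb F_b$, of degree less than $L$, to the nodes at each depth. For a node $uj$ at depth $h$, define its **block**
$$B_{uj}=\{(h,j,e,f_u(e)):e\in\mathbb F_b\}.$$
Two blocks in the same layer are disjoint if their nodes have different last symbols. Otherwise, if their nodes are distinct, they share fewer than $L$ gates. For $\xi\in\mathbb R^G$, let $\xi(B)$ be the average of $\xi$ over $B$. The root has the empty block, with $\xi(\emptyset)=0$.

**Labels and times.** The **labels** of a gate $s$ in layer $h$ are the nodes $u$ at depth $h-1$. The **release time** of label $u$ at $s$ is
$$\tau(s,u)=\begin{cases}\beta(uj)&\text{if }s\in B_{uj}\text{ for some }j,\\ \alpha(u)&\text{otherwise.}\end{cases}$$
It is a multiple of $m^{H-h}$ and lies in $[\alpha(u),\beta(u)]$. For $\ell\in[2D]$, the **stamp** $\tau_\ell(s,u)$ is $\tau(s,u)$ rounded down to a multiple of $U_{h,\ell}=m^{H-h}R^{2D-\ell}$. Thus $\tau_1\le\dots\le\tau_{2D}=\tau$.

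**Secrets.** The following are drawn independently, and each has a **date**.

- For each gate $s$ and label $u$, a **key** $w_{s,u}\in\{\pm1\}^{2L}$, of date $\tau(s,u)$. Its first $L$ entries are a fixed injective encoding of $u$. The others are uniformly random.
- For each gate $s$, each $\ell\in[2D]$ and each $t\in\{0,\dots,N\}$, a uniformly random **digit** $d(s,\ell,t)\in\{0,\dots,n^2-1\}$, of date $t$.

Let $\delta_\ell=\delta n^{2(2D-\ell)}$. For $s$ in layer $h$, define the partial tags and gains
$$\operatorname{tag}_\ell(s,u)=\sum_{i\le\ell}\delta_i\,d(s,i,\tau_i(s,u)),\qquad \Gamma^\ell_{s,u}(\xi)=\theta_h-\operatorname{tag}_\ell(s,u)-\gamma'\xi(B_u).$$
We drop the index $\ell$ when $\ell=2D$. Summing a geometric series and using (1) gives
$$0\le\operatorname{tag}(s,u)\le\rho\theta_h,\qquad|\Gamma_{s,u}^\ell-\Gamma_{s,u}|\le\delta_\ell. \tag{2}$$

**Reading the time.** For $t\in[N]$, let
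$$\operatorname{err}_{s,t}(\xi)=\min\big\{|\xi_s-\Gamma^\ell_{s,u}(\xi)|/\delta_\ell\;:\;(u,\ell)\text{ with }\tau_\ell(s,u)=t\big\},$$
where $\min\emptyset=\infty$. Let $\operatorname{err}_t(\xi)$ be the $L$-th smallest of these numbers as $s$ ranges over $G$. It is small when $L$ gates display a digit of date $t$. The function $\operatorname{err}_t$ depends only on secrets of date at most $t$. It is either identically infinite or $(2/\delta)$-Lipschitz.

Put $E_t=1$ for $t\le0$, and
$$E_t(\xi)=\max_{t\le t'\le N}\operatorname{clip}\big(10-\operatorname{err}_{t'}(\xi)\big)\quad\text{for }t\in[N].$$

**Commands.** For a node $u$ at depth $h$, define
$$S_u(\xi)=\operatorname{clip}\Big(\delta^{-1}\min\Big\{\tfrac{\theta_h}2-\xi(B_u),\ \min_{u'<u}\big(\xi(B_{u'})-\tfrac{\theta_h}2\big)\Big\}\Big),$$
where $u'$ ranges over nodes at depth $h$. This function detects the first block that looks off. At each depth and each $\xi$, at most one $S_u(\xi)$ is positive. For a gate $s$ and $j\in[m]$, let
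$$\tilde c_{s,j}(\xi)=\sum_{u:\,j(u)=j}\min\{S_u(\xi),E_{\tau(s,u)-1}(\xi)\}\,w_{s,u},$$
where the sum is over labels of $s$. Each coordinate is bounded by $1$. It is also $(4/\delta)$-Lipschitz, because at any two points at most two summands are nonzero.

Fix a smooth density $\chi$ supported in $[-1,1]$ with $\int|\chi'|\le2$. The **command** is
$$c_{s,j}(\xi)=\mathbb E\,\tilde c_{s,j}(\xi+\delta V),$$
where $V$ has independent coordinates with density $\chi$. The command is smooth. Its coordinates, their first partial derivatives, and their second partial derivatives are bounded by $1$, $4/\delta$, and $8/\delta^2$, respectively.

**Actions, rewards, and transitions.** An action at a gate $s$ in layer $h$ consists of

- a **sensor** $\xi\in[-1,1]^G$;
- **registers** $\omega^1,\dots,\omega^m\in[-1,1]^{2L}$;
- **weights** $\mu\in\mathbb R_+^m$ with $\sum_j\mu_j\le1$.

For a label $u$ with key $w=w_{s,u}$, put
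$$\varphi_{s,u}(\omega)=\prod_{i=1}^{2L}(w_i\omega_i)_+^3,\qquad W_u=\mu_{j(u)}\,\varphi_{s,u}(\omega^{j(u)}).$$
The function $\varphi_{s,u}$ and its first two derivatives vanish outside the open orthant containing $w$. These orthants are disjoint for distinct labels. Finally, set
$$\sigma_sr_s=\sum_uW_u\big(\theta_h-\operatorname{tag}(s,u)\big)-\frac{\gamma\eta}2\|\xi\|_2^2+\zeta\sum_j\langle c_{s,j}(\xi),\omega^j\rangle, \tag{3}$$
$$p_s(s')=\frac{1-\rho}b\sum_uW_u\,\mathbf 1[s'\in B_u]+\eta\,(2+\sigma_s\sigma_{s'}\xi_{s'})\qquad(s'\in G). \tag{4}$$
The remaining probability goes to the sink.

### Analysis

**Lemma 3.2.** For every choice of secrets, the game satisfies Assumption 1.2.

Given $v$, define $z\in\mathbb R^G$ by $z_s=\sigma_s(v_s-v_o)$. This is the value of gate $s$ to its owner.

**Lemma 3.3 (Gates).** In any $(\delta,\varepsilon)$-solution, the gates can be classified as *off* or *on*, and each on gate can be assigned one of its labels, so that the following hold. Here $\xi$ denotes the sensor of gate $s$.

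(a) $\|\xi-z\|\le\delta$.

(b) If $s$ is off, then $|z_s|\le4\delta$. If $s$ is on with label $u$, then $\Gamma_{s,u}(z)>0$ and $|z_s-\Gamma_{s,u}(z)|\le4\delta$.

(c) Suppose that $c_{s,j(u)}(\xi)=w_{s,u}$ and $\Gamma_{s,u}(z)>\delta$. Suppose also that $\Gamma_{s,u'}(z)\le0$ for all labels $u'\ne u$ with $j(u')=j(u)$. Then $s$ is on, possibly with a label other than $u$.

The next lemma is the core of the argument: the counter cannot stop early.

**Lemma 3.4 (Counter).** Every $(\delta,\varepsilon)$-solution satisfies $\operatorname{err}_N(z)\le5$.

*Proof.* Let $t$ be the largest element of $[N]$ with $\operatorname{err}_t(z)\le5$, or $0$ if there is none. Suppose that $t<N$. By the Lipschitz bound,
$$E_{t'}(\xi')=1\quad\text{whenever }t'\le t\text{ and }\|\xi'-z\|\le2\delta. \tag{5}$$
Let $u_0,\dots,u_H$ be the path from the root to leaf $t+1$, so that $\alpha(u_h)\le t<\beta(u_h)$. At depth $h$, call $u_h$ and its later siblings *live*, and call all other nodes *dead*. We prove by induction on $h$ that nodes $u$ at depth $h$ satisfy
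$$|z(B_u)|\le2\rho\theta_h\ \text{ if $u$ is live},\qquad z(B_u)\ge(1-7\rho)\theta_h\ \text{ if $u$ is dead}. \tag{6}$$
This is trivial for $h=0$. Assume it at depth $h-1$, and consider the gates $s$ of layer $h$.

*Step 1: only live labels pay.* A dead label $u$ has
$$\Gamma_{s,u}(z)\le\theta_h-\gamma'(1-7\rho)\theta_{h-1}=0.$$
By (2), a live label has
$$|\Gamma_{s,u}(z)-\theta_h|\le\rho\theta_h+\frac{2\rho\theta_h}{1-7\rho}\le4\rho\theta_h.$$
By Lemma 3.3(b) and (1), every on gate therefore has a live label and satisfies $|z_s-\theta_h|\le5\rho\theta_h$. Every off gate satisfies $|z_s|\le\rho\theta_h/2$.

*Step 2: if $\tau(s,u_{h-1})\le t+1$, then $s$ is on.* Every node before $u_{h-1}$ is dead. So (6) and (1) give $S_{u_{h-1}}(\xi')=1$ whenever $\|\xi'-z\|\le2\delta$. By (5) and Lemma 3.3(a), the command to register $j(u_{h-1})$ is exactly $w_{s,u_{h-1}}$. Any other label with the same last symbol is not a sibling of $u_{h-1}$, so it is dead. By Step 1, Lemma 3.3(c) applies.

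*Step 3: few gates are ahead of time.* Call $s$ *ahead* if it is on with a label $u$ such that $\tau=\tau(s,u)>t$. Since $u$ is live,
$$\tau\le\beta(u)\le\alpha(u_{h-1})+m^{H-h+2}\le t+RU_{h,1}.$$
Let $\ell$ be the least index with $t':=\tau_\ell(s,u)>t$. If $\ell>1$, then
$$\tau<\tau_{\ell-1}(s,u)+U_{h,\ell-1}\le t+RU_{h,\ell}.$$
In either case, $t'$ is one of the $R$ multiples of $U_{h,\ell}$ in $(t,t+RU_{h,\ell}]$. So $t'$ takes at most $2DR$ values across the layer.

By Lemma 3.3(b) and (2), $\operatorname{err}_{s,t'}(z)\le5$. By the maximality of $t$, fewer than $L$ gates satisfy this inequality for any one $t'$. Hence fewer than $2DRL\le\rho b$ gates of the layer are ahead.

*Step 4: dead blocks are mostly on.* Let $u=u'j$ be a dead node at depth $h$. If $u'=u_{h-1}$, then every $s\in B_u$ has $\tau(s,u_{h-1})=\beta(u)\le t$. Otherwise, all but fewer than $L\le\rho b$ gates of $B_u$ lie outside $B_{u_{h-1}j}$, and these have $\tau(s,u_{h-1})=\alpha(u_{h-1})\le t$. By Steps 1 and 2,
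$$z(B_u)\ge(1-\rho)(1-5\rho)\theta_h-\rho\theta_h/2\ge(1-7\rho)\theta_h .$$

*Step 5: live blocks are mostly off.* Let $u$ be a live node at depth $h$, and let $s\in B_u$ be on with label $u'$. If $u'=u_{h-1}$, then $\tau(s,u')=\beta(u)>t$. Otherwise, $u'$ is a later sibling of $u_{h-1}$, and $\tau(s,u')\ge\alpha(u')\ge\beta(u_{h-1})>t$. So $s$ is ahead. By Step 3, fewer than $\rho b$ gates of $B_u$ are on. Therefore
$$|z(B_u)|\le\rho(1+5\rho)\theta_h+\rho\theta_h/2\le2\rho\theta_h .$$
This completes the induction.

Now take $h=H$. Every $s\in B_{u_H}$ has $\tau(s,u_{H-1})=\beta(u_H)=t+1$. Step 2 says that all $b$ of these gates are on, while Step 5 says that fewer than $\rho b$ are. This contradiction shows that $t=N$. ∎

**Lemma 3.5 (Hiding).** An algorithm that makes fewer than $N$ queries outputs a vector $v$ with $\operatorname{err}_N(z)\le5$ with probability at most $1/4$, over the secrets and its own randomness. This holds even if it may query (3) and (4) outside the action sets.

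*Proof of Theorem 3.1.* Consider an algorithm that makes fewer than $N=R^{DH}$ queries. By Lemmas 3.4 and 3.5, there is a choice of secrets on which it succeeds with probability at most $1/4$. By Lemma 3.2, the resulting game satisfies Assumption 1.2. ∎

Letting $D$ grow matches the exponent of Theorem 2.2, including its leading constant.

**Theorem 3.6.** Let $n\to\infty$, with $\gamma\in[1/2,1)$, $\delta$ and $\varepsilon$ depending on $n$. Put $k=\log(1/\delta)/\log(1/\gamma)$. If $\delta=n^{-\omega(1)}$, $k=n^{o(1)}$, and $\delta^{O(1)}\le\varepsilon\le\delta^4$, then
$$Q(n,\gamma,\delta,\varepsilon)=n^{(1+o(1))k}.$$

**Corollary 3.7.** We have $Q(n,\tfrac12,n^{-1},n^{-4})=n^{\Theta(\log n)}$ and $Q(n,1-n^{-1},n^{-1},n^{-4})\ge2^{n^{\Omega(1)}}$.

**Remark 3.8.** A policy profile whose actions are $\varepsilon$-KKT for its own value function has Bellman residual zero. That value function can be computed with $n$ queries. Up to these $n$ queries, the lower bounds therefore also apply to methods that search directly for such a profile, including policy gradient methods.

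## 4 Convex-Non-Concave Games

In a turn-based game, the lower bound needs both players' stage problems to be hard to solve globally.

**Proposition 4.1.** Suppose that Assumption 1.2 holds, and that $q_s(\cdot\,;v)$ is convex at every state of the outer player whenever $\|v\|\le1/(1-\gamma)$. Then a $(\delta,\varepsilon)$-solution can be found with a number of queries polynomial in $n$, $1/(1-\gamma)$, $1/\delta$ and $1/\varepsilon$.

Coupling constraints remove this benefit, because they let the outer player act through the inner player's feasible set. The games below are not turn-based. Queries again return rewards, transitions, and their first two derivatives.

**Theorem 4.2.** Under the hypotheses of Theorem 3.1, there is a family of $n$-state zero-sum stochastic Stackelberg games with the following properties.

1. Rewards and transitions depend only on $y$, so $q_s$ is convex in $x$. They satisfy the bounds in part 2 of Assumption 1.2.
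2. The coupling constraints are affine, common to the whole family, and strictly satisfiable for every $x$.
3. For each state and each $v$ with $\|v\|\le1/(1-\gamma)$, the KKT conditions of Definition 1.1 can be met to tolerance $\varepsilon/3$ with $O(n^2(1-\gamma)^{-2}\varepsilon^{-2})$ queries.
4. Any algorithm that finds a $(\delta/2,\varepsilon/3)$-solution of every game in the family with probability at least $1/2$ needs at least $R^{DH}$ queries.

## 5 Conclusion

The global oracle in the convergence theorem of [1] cannot be replaced by a gradient method at polynomial cost, even if one asks only for first-order conditions. For smooth turn-based games in the regime of Theorem 3.6, about $nk$ global backups become $n^{(1+o(1))k}$ queries, and remembering every action found attains this bound.

Our lower bounds are worst-case query bounds. They use high-dimensional actions and a KKT tolerance $\varepsilon\le\delta^4$, and they do not address the particular Fisher market games of [1]. We leave open the exact exponent when $\varepsilon=\delta$, and the computational complexity of the problem when rewards and transitions are given by circuits.

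## A Omitted Proofs for Section 1

*Proof of Lemma 1.3.* Let $f=\sigma_sq_s(\cdot\,;v)$. The entries of its Hessian are at most $20n/(1-\gamma)$ in absolute value. So $\nabla f$ is $\Lambda$-Lipschitz in the Euclidean norm, with $\Lambda=40n^2/(1-\gamma)$.

Let $a^+$ be the projection of $a+\nabla f(a)/\Lambda$ onto $\mathcal A_s$. For all $a'\in\mathcal A_s$,
$$\langle\nabla f(a)-\Lambda(a^+-a),\,a'-a^+\rangle\le0.$$
It follows that $f(a^+)\ge f(a)+\frac\Lambda2\|a^+-a\|_2^2$, and that $a^+$ is $(2\Lambda\|a^+-a\|_2)$-KKT. Every step that fails to reach an $\varepsilon$-KKT point thus gains more than $\varepsilon^2/(8\Lambda)$. Since $|f|\le1/(1-\gamma)$, the bound follows. ∎

## B Omitted Proofs for Section 3

*Proof of Lemma 3.2.* The action dimension is $|G|+(2L+1)m\le2n$. Since the orthants are disjoint, $\sum_uW_u\le\sum_j\mu_j\le1$. So (4) gives each gate probability at least $\eta$, and leaves at least $\rho-3\eta n>0$ for the sink. Also, $|r_s|\le\rho+\eta n+\zeta n<1$.

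For each register, at most one $\varphi_{s,u}$ contributes at any point. So any combination of the $W_u$ with coefficients in $[0,1]$ has first and second partial derivatives bounded by $9$. The other terms of (3), (4), and the sink probability contribute at most $\eta+8\zeta n/\delta^2<1$. ∎

*Proof of Lemma 3.3.* The Bellman condition at the sink gives $(1-\gamma)|v_o|\le\delta$. Subtracting $v_o$ from every coordinate of $v$ changes no gradient, and changes each residual by at most $\delta$. We may therefore assume that $v_o=0$ and that all residuals are at most $2\delta$.

Fix a gate $s$, and put $F_j=\sum_{u:\,j(u)=j}\varphi_{s,u}(\omega^j)\Gamma_{s,u}(z)$. Adjacent layers have opposite signs, so (3) and (4) give
$$\sigma_sq_s=\sum_j\mu_jF_j+\gamma\eta\Big(\langle\xi,z\rangle-\tfrac12\|\xi\|_2^2+2\sigma_s\sum_{s'\in G}v_{s'}\Big)+\zeta\sum_j\langle c_{s,j}(\xi),\omega^j\rangle. \tag{7}$$
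Write $P=\sum_j\mu_jF_j$. The other terms of (7) total at most $\delta(3\|z\|+1)/4$ in absolute value.

Let $Z_h$ be the maximum of $|z_s|$ over layer $h$, with $Z_0=0$. In layer $h$ we have $|P|\le\rho+Z_{h-1}$, so
$$Z_h\le Z_{h-1}+\rho+3\delta+\delta\|z\|.$$
Summing over layers gives $\|z\|\le\frac16+\frac1{24}\|z\|$. Hence $\|z\|<1$, and
$$|z_s-P|\le3\delta. \tag{8}$$

(a) Suppose that $z_{s'}-\xi_{s'}>\delta$ for some gate $s'$. Then $\xi_{s'}<1$, so this coordinate can be increased. The corresponding partial derivative of (7) is at least
$$\gamma\eta\delta-\frac{4\zeta n}\delta\ge\frac{\delta^2}{16n}>\varepsilon,$$
which contradicts the KKT condition. The case $\xi_{s'}-z_{s'}>\delta$ is symmetric.

(b) Let $F^*=\max\{0,F_1,\dots,F_m\}$. The objective is affine in $\mu$, and the set of weights has Euclidean diameter at most $2$. So the KKT condition gives $F^*-2\varepsilon\le P\le F^*$.

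Call $s$ off if $F^*\le\delta$. In that case $|z_s|\le4\delta$ by (8).

Otherwise, call $s$ on. Then $\sum_j\mu_j=1$, since otherwise we could increase the weight of a best register, with derivative $F^*>\varepsilon$. Choose $j$ with $\mu_j\ge1/m$. Weight can be shifted from $j$ to a best register, so $F_j\ge F^*-2\varepsilon>\delta/2$.

Thus $F_j=\varphi_{s,u}(\omega^j)\Gamma_{s,u}(z)>0$ for a unique label $u$ with $j(u)=j$. We assign this label to $s$, and write $w=w_{s,u}$. The derivative of (7) as $\omega^j_i$ moves in the direction $w_i$ is at least
$$\frac{3\mu_jF_j}{w_i\omega_i^j}-\zeta\ge\frac{3\delta}{2m}-\zeta>\varepsilon .$$
Hence $\omega^j=w$, and $F_j=\Gamma_{s,u}(z)$. Since $|P-F_j|\le2\varepsilon$, the claim follows from (8).

(c) Write $j=j(u)$ and $w=w_{s,u}$. The command term contributes exactly $\zeta$ to the derivative as $\omega_i^j$ moves in the direction $w_i$.

Suppose first that $\omega^j$ lies in the open orthant of another key $w'=w_{s,u'}$ with $j(u')=j$. Choose $i$ with $w_i'=-w_i$. Moving $\omega^j_i$ toward $w_i$ is feasible, and it decreases $\varphi_{s,u'}$. The coefficient $\mu_j\Gamma_{s,u'}(z)$ of that function is nonpositive. So the total derivative is at least $\zeta>\varepsilon$, a contradiction.

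Therefore only $\varphi_{s,u}$ can contribute to the gradient of $F_j$. Its contribution is nonnegative in each direction $w_i$, so each of these derivatives of (7) is at least $\zeta>\varepsilon$. This forces $\omega^j=w$. Then $F^*\ge\Gamma_{s,u}(z)>\delta$, and $s$ is on. ∎

*Proof of Lemma 3.5.* It suffices to consider a deterministic algorithm that makes exactly $N-1$ queries, all at gates. We extend its behavior arbitrarily to transcripts that are consistent with no game.

Define the *$i$-th truncation* of (3) and (4) by making two changes:

- Delete every pair $(s,u)$ with $\tau(s,u)>i$ from the sums over labels in (3), (4), and $\tilde c_{s,j}$.
- Restrict the maximum defining $E_t$ to $t'\le i$.

The functions $\operatorname{err}_{t'}$ themselves are unchanged. Stamps never exceed release times, so the $i$-th truncation depends only on secrets of date at most $i$.

Simulate the algorithm, answering its $i$-th query with the $i$-th truncation. In this simulation, query $i$ depends only on secrets of date less than $i$, and the output depends only on secrets of date less than $N$. Call query $i$, made at gate $s$ with sensor $\xi$, *lucky* if either

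1. some register lies in the open orthant of a key $w_{s,u}$ of date at least $i$; or
2. $\operatorname{err}_t(\xi)\le12$ for some $t\ge i$.

Call the output lucky if $\operatorname{err}_N(z)\le12$.

*A query that is not lucky is answered correctly.* The deleted functions $\varphi_{s,u}$ vanish at the query, together with their first two derivatives. For $t\ge i$, we have $\operatorname{err}_t>10$ on a neighborhood of the closed $\delta$-ball around $\xi$. On that neighborhood, the terms deleted from the maximum vanish, and $E_t=0$ for all $t\ge i$. The deleted summands of $\tilde c_{s,j}$ have $\tau(s,u)-1\ge i$, so they vanish there too. Hence the true and truncated commands agree near $\xi$.

It follows that if nothing in the simulation is lucky, then the simulation coincides with the true run, and $\operatorname{err}_N(z)>12$.

*Luck is rare.* Condition on the secrets of date less than $i$, which fixes query $i$. The first $L$ signs of a register determine at most one label. So event 1 has probability at most $m2^{-L}$.

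For event 2, fix $t\ge i$ and any gate $s'$, in layer $h$ say. If $\tau_\ell(s',u)=t$, then
$$\alpha(u)\in[\,t-m^{H-h+1},\ t+U_{h,1}).$$
The numbers $\alpha(u)$ are distinct multiples of $m^{H-h+1}$, so at most $1+m/R\le m$ labels qualify. Thus the minimum defining $\operatorname{err}_{s',t}$ ranges over at most $2Dm$ pairs $(u,\ell)$.

Consider one such pair, and fix all digits other than $d(s',\ell,t)$. At most $25$ of the $n^2$ values of that digit give $|\xi_{s'}-\Gamma^\ell_{s',u}(\xi)|\le12\delta_\ell$. Therefore
$$\Pr[\operatorname{err}_{s',t}(\xi)\le12]\le\frac{50Dm}{n^2}\le\frac1{2n}.$$
These events are independent across gates, because each involves only the digits of its own gate. So $\Pr[\operatorname{err}_t(\xi)\le12]\le n^L(2n)^{-L}=2^{-L}$. The same argument applies to the output, with $i=t=N$ and $\xi=z$.

By a union bound and (1), something is lucky with probability at most $N(m+N)2^{-L}\le1/4$. ∎

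*Proof of Theorem 3.6.* We have $k\ge\log_2(1/\delta)=\omega(\log n)$. Since $\ln(1/\gamma)\le2(1-\gamma)$, we also have $1/(1-\gamma)\le2k=n^{o(1)}$ for large $n$. Hence $K=(1+o(1))k$, and $(5nK)^K=n^{(1+o(1))k}$. The other factor in Theorem 2.2 has logarithm $O(\log n+\log(1/\delta))=O(k)$. This proves the upper bound.

For the lower bound, fix $D$ and set
$$H=\left\lfloor k\Big(1-\frac{(4D+1)\log n}{\log(1/\delta)}\Big)\right\rfloor,\qquad R=\left\lfloor\Big(\frac n{10^6D^4H^5}\Big)^{1/(D+4)}\right\rfloor .$$
Then $H=(1-o(1))k$ and $R=n^{1/(D+4)-o(1)}$. Theorem 3.1 applies for large $n$, and it gives
$$\liminf_{n\to\infty}\frac{\log Q}{k\log n}\ge\frac D{D+4}.$$
Since $D$ is arbitrary, the result follows. ∎

*Proof of Corollary 3.7.* The upper bound is Theorem 2.2 with $K=O(\log n)$. For the lower bounds, apply Theorem 3.1 with $\lfloor n^{1/10}\rfloor$ states and $D=1$, and use the monotonicity of $Q$ in the number of states.

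For $\gamma=1/2$, take $H=\lfloor\frac12\log_2n\rfloor$ and $R=\lfloor n^{1/100}\rfloor$. For $\gamma=1-1/n$, take $H=\lfloor n^{1/60}\rfloor$ and $R=2$. In both cases, for large $n$, we have $\gamma^H\ge n^{-1/2}$ and $10^6H^5R^5\le\lfloor n^{1/10}\rfloor$. So the hypotheses hold with $\delta=1/n$. ∎

## C Omitted Proofs for Section 4

*Proof of Proposition 4.1.* Start with arbitrary actions and with $v_s=-1/(1-\gamma)$ for all $s$. We maintain the invariant
$$v_s\le q_s(a_s;v)\ \text{ if }\sigma_s=1,\qquad v_s\le\min_aq_s(a;v)\ \text{ if }\sigma_s=-1.$$
It holds initially, and it implies that $\max_sv_s\le1/(1-\gamma)$.

In each round, replace every $a_s$ by the result of a local backup started from $a_s$, with tolerance $\min\{\varepsilon,\delta/(6n)\}$. This preserves the invariant. Each action set has Euclidean diameter at most $3n$. So by convexity, at the outer player's states the value of the new action is within $\delta/2$ of the minimum.

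If $q_s(a_s;v)\le v_s+\delta$ for all $s$, then $(v,a)$ is a $(\delta,\varepsilon)$-solution. Otherwise, raise $v_s$ by $\delta/2$ at one violating state. The invariant still holds, because every $q_{s'}$ is nondecreasing in $v$. There are thus at most $1+4n/((1-\gamma)\delta)$ rounds, and Lemma 1.3 bounds the cost of each. ∎

*Proof of Theorem 4.2.* Take the games of Section 3, and modify each gate of the outer player as follows. For a small $\kappa>0$, let
$$\mathcal X_s=\mathcal A_s,\qquad \mathcal Y_s=\mathcal A_s+[-2\kappa,2\kappa]^{d_s},\qquad g_s(x,y)=(\kappa\mathbf 1+x-y,\ \kappa\mathbf 1-x+y).$$
Evaluate (3) and (4) at $y$. The point $y=x$ is strictly feasible, which gives property 2.

There are finitely many choices of secrets, and all the bounds in the proof of Lemma 3.2 hold with slack. So for small $\kappa$, the transitions remain probability distributions on $\mathcal Y_s$, and property 1 holds. Shrink $\kappa$ further so that
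$$|q_s(x;v)-q_s(y;v)|\le\delta/2,\qquad\|\nabla q_s(x;v)-\nabla q_s(y;v)\|_2\le\varepsilon/3 \tag{9}$$
for all secrets, all feasible $(x,y)$, and all $v$ with $\|v\|\le2/(1-\gamma)$.

Write the multipliers as $(\lambda^+,\lambda^-)$, and put $\lambda=\lambda^+-\lambda^-$. The gradient of the Lagrangian is $\lambda$ in $x$, and $\nabla q_s(y;v)-\lambda$ in $y$.

For property 3 at a modified gate, use Lemma 1.3 to find an $(\varepsilon/3)$-KKT point $x$ for minimizing $q_s(\cdot\,;v)$ on $\mathcal A_s$. Let $\lambda^+$ and $\lambda^-$ be the positive and negative parts of $\nabla q_s(x;v)$, and set $y=x+\kappa\operatorname{sign}(\lambda)$. Complementary slackness holds by construction, and (9) gives the condition on $y$. At the other states, Lemma 1.3 applies directly.

For property 4, take a $(\delta/2,\varepsilon/3)$-solution. Its Bellman condition implies that $\|v\|\le2/(1-\gamma)$. At a modified gate, $y_s$ is interior to $\mathcal Y_s$, so $\|\nabla q_s(y_s;v)-\lambda\|_2\le\varepsilon/3$. Also, $x_s$ is $(\varepsilon/3)$-KKT for minimizing $\langle\lambda,\cdot\rangle$. By (9), $x_s$ is therefore $\varepsilon$-KKT for minimizing $q_s(\cdot\,;v)$, and $|v_s-q_s(x_s;v)|\le\delta$.

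We thus obtain a $(\delta,\varepsilon)$-solution of the original game with the same $v$. Lemma 3.4 gives $\operatorname{err}_N(z)\le5$. Lemma 3.5, which permits queries outside $\mathcal A_s$, completes the proof. ∎
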